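# The Paradox or the Search? When Trees Create Simpson's Paradox from Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trees are used to search large sets of covariates for Simpson's paradox, so it matters what a search can find when the covariates are irrelevant. We study a binary cause and a binary outcome, with cell proportions bounded away from zero, together with p independent continuous noise covariates. The question is whether some tree with threshold splits reverses the aggregate association in every leaf. With one covariate the probability is at most K exp(−cz²), however many splits are allowed, where z² is the chi-square statistic of the aggregate table. With two covariates the probability tends to one, even when z grows like a small power of the sample size n. When the table converges to a fixed associated table and p exceeds every power of log n, we find the size of the smallest such tree. Up to rounding, it has (1+o(1))nC/log p splits, where C is Wyner's common information of the table. The lower bound gives a finite-sample test against the noise hypothesis that remains valid after any search over such trees.

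## 1. Simpson's Paradox and Automated Search

A decision maker who sees a treatment do better overall, and worse in every subgroup, has good reason to doubt the overall comparison. In the classic examples of this reversal (Simpson (1951); Blyth (1972)), the subgroups come from one variable with a clear substantive meaning. Today they are often produced by an algorithm that chooses both the variables and the cut points. A basic question is then, *when could a complete reversal have been found in covariates that carry no information at all?*

Shmueli and Yahav (2014) proposed trees for this search. They proved that a binary confounder which reverses an association reduces the impurity of the outcome at least as much as the cause does, and they introduced the X-terminal tree for many potential confounders. They also named two difficulties. Significance levels for individual splits do not give a significance level for the paradox, and a wider search by a forest may report false paradoxes. Later detection methods include those of Alipourfard et al. (2018), Yang et al. (2025) and Teng and Lin (2026).

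Several lines of work concern reversals that arise by choice or by chance. Zidek (1984) studies disaggregations in which records may be assigned to subgroups freely. Pavlides and Perlman (2009) compute the frequency of the paradox in random tables, with no search. Wainer et al. (2006) show that a choice of bins can create a trend in noise, and Fan et al. (2018) calibrate spurious correlations after variable selection. The closest work is Hu and Yang (2026, Theorem 3.1). For a fixed sample, they show that some auxiliary variable reverses a regression coefficient with probability tending to one as the number of candidates grows.

We ask how many irrelevant covariates, and how many splits, a complete reversal requires. For tables with cells bounded away from zero, there are three findings:

1. One noise covariate is very unlikely to reverse a highly significant association, whatever the binning.
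2. Two noise covariates can do so, for z-scores up to a small power of n.
3. For a fixed limiting table and more than polylogarithmically many noise covariates, the number of splits needed is determined to first order by the common information of Wyner (1975).

Section 2 gives the definitions. Section 3 treats a single covariate and Section 4 treats multiple covariates. Section 5 discusses the implications. The proofs are in the Appendix.

## 2. Simpson Trees and Common Information

### 2.1. Trees Grown on Noise

Consider n records with fixed *labels* (xᵢ,yᵢ) ∈ {0,1}². Let N_xy be the cell counts and P the table of proportions. We call P *δ-positive* if all four cells are at least δ. With u and v the means of X and Y, put

$$\gamma=P_{11}P_{00}-P_{10}P_{01},\qquad z=\frac{\gamma\sqrt n}{\sqrt{u(1-u)v(1-v)}}.$$

Thus γ is the covariance and z² is Pearson's statistic. We code the variables so that γ > 0.

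**Definition 1:** A set of records is *reversed* if its own counts satisfy N₁₁N₀₀ < N₁₀N₀₁. A *Simpson tree* is a tree with splits of the form Z_j ≤ t, all of whose leaves are reversed. We write s* for the least number of splits in a Simpson tree, with s* = ∞ if there is none.

Adding a split on X beneath each leaf gives a tree of X-terminal form in which every terminal comparison contradicts the aggregate one.

Unless stated otherwise, the np values of Z₁,…,Z_p are independent draws from a continuous distribution. Probabilities refer to these draws.

### 2.2. The Information Needed for a Reversal

Write H for entropy, I for mutual information and D for relative entropy, using natural logarithms. Wyner's common information is

$$C(P)=\min\{I(Z;X,Y): X\text{ and }Y\text{ are independent given }Z\}.$$

For entropy impurity, the theorem of Shmueli and Yahav (2014) says that a binary reversing variable satisfies I(Z;Y) ≥ I(X;Y). We need the sharp counterpart for the joint response (X,Y).

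**Proposition 1:** Let P have positive cells and γ > 0. Every finite-valued Z with negative association in each stratum satisfies I(Z;X,Y) ≥ C(P) ≥ 2γ. Binary variables of this kind, with all cells positive, come arbitrarily close to C(P).

## 3. Simpson's Paradox from Noise: Single Covariate Case

A tree on one covariate is a binning, and there are 2ⁿ⁻¹ binnings to choose from. Nevertheless, the chance that any of them succeeds is controlled by the significance of the aggregate table.

**Theorem 1:** For each δ > 0 there are K, c > 0 such that, for p = 1, every n and every δ-positive table with γ > 0,

$$\Pr(s^*<\infty)\le Ke^{-cz^2}.$$

To see why, order the records by the covariate. The running sum of (xᵢ−u)(yᵢ−v) must climb to nγ, while a reversed bin can carry it up only slightly. Each advance risks that the sum moves permanently out of reach.

## 4. Multiple Covariates: Manufacturing the Paradox

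### 4.1. Two Covariates

A second covariate removes this protection over a wide range of significance levels.

**Theorem 2:** For each δ > 0 there is α > 0 such that, for p = 2 and any sequence of δ-positive tables with 0 < z ≤ n^α,

$$\Pr(s^*<\infty)\to1\qquad\text{and}\qquad s^*=O_P\big((1+z)\sqrt n\big).$$

The tree cuts the records into strips by Z₁ and bins each strip by Z₂. When a strip cannot be binned, a longer strip gives a nearly independent further attempt.

**Corollary 1:** For δ-positive tables with z → ∞ and z ≤ n^α, the probability that a Simpson tree exists tends to 0 with one noise covariate and to 1 with two or more.

### 4.2. Many Covariates: The Size of the Smallest Tree

Since a Simpson tree can exist without any confounding, we turn to its size.

**Theorem 3:** Let P have positive cells and γ > 0. Assume only that the n rows of the covariate matrix are exchangeable, so that the columns may be dependent or discrete. For every s ≥ 1,

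$$\Pr(s^*\le s)\le (n+1)^3(4p)^s\prod_{x,y}\binom{N_{xy}+s}{s}\,e^{-nC(P)}.\tag{1}$$

The right side increases with s. Evaluated at the size of a reported Simpson tree, it is therefore a valid p-value against the noise hypothesis, however the tree was found.

Because C(P) ≥ 2γ, inequality (1) also shows that, when z ≥ 1, the size in Theorem 2 is optimal within a factor of order log n. With many covariates the bound is sharp, including its leading constant.

**Theorem 4:** Let the aggregate table converge to a table P with positive cells and γ > 0, and let log p/log log n → ∞. For every ε > 0, with probability tending to one,

$$(1-\varepsilon)\frac{nC(P)}{\log p}\le s^*\le\left\lceil(1+\varepsilon)\frac{nC(P)}{\log p}\right\rceil.$$

A tree meeting the upper bound can be found in time polynomial in n and p, and the smallest chi-square statistic among its leaves tends to infinity.

In particular, the threshold for a single noise split to produce the paradox is log p = nC(P). Algorithm 1 outlines the construction, whose parameters are given in Appendix A.5.

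> Reserve a separate group of covariates for each depth
> Split the records into blocks whose tables are close to P
> **for all** blocks **do**
>   Write the block's counts as a sum of reversed tables M₀,…,M_k
>   **for** i = k down to 1 **do**
>     Find a covariate whose lowest remaining records have counts Mᵢ
>     Split these records off as a leaf
>   **end for**
> **end for**

Algorithm 1: Growing a nearly smallest Simpson tree on noise

### 4.3. Example: A Ten-Point Difference

Suppose that two groups of 5,000 records have success rates of 55% and 45%, so that z = 10. Wyner's formula for symmetric tables gives

$$C=\log2+H_2(0.45)-2H_2\big((1-\sqrt{0.1})/2\big)\approx0.0967,$$

where H₂ is the binary entropy. This is about 19 times I(X;Y). With 1,000 covariates, (1) bounds the probability of a noise Simpson tree with at most 30 splits by e⁻⁴⁵. Such a tree would be strong evidence against the noise hypothesis even after an exhaustive search.

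## 5. Discussion

A reversal in every leaf can look conclusive. Theorem 2 shows that, for weak but highly significant associations, two columns of random numbers can supply one. In the setting of Theorem 4, the reversal can also be made nominally significant in every leaf. A report of a paradox should therefore include the number of splits and the number of covariates searched. Together with the aggregate table, these are all that (1) requires.

The results concern all trees with threshold splits, and we do not claim that CART would select the ones we construct. The trees of Theorem 2 include very small leaves. The test (1) concerns complete reversals and rejects only the hypothesis that the covariates are noise. Choosing the level of aggregation still requires causal knowledge (Pearl (2009)).

We have not determined whether two covariates suffice when the correlation is small but fixed as n grows.

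## Appendix: Proofs

### A.1. Common Information: Proof of Proposition 1

Proof objective: we show that reversing an association costs the same information as removing it.

Let d(Q) be the determinant of a table Q. It vanishes exactly on product tables. A stratification is a mixture P = ΣaᵢQᵢ, and its information is ΣaᵢD(Qᵢ‖P) = H(P) − ΣaᵢH(Qᵢ).

Suppose that every d(Qᵢ) < 0. Choose tᵢ ∈ (0,1) so that Qᵢ′ = P + tᵢ(Qᵢ−P) is a product table, and put M = Σaᵢ/tᵢ ≥ 1. The Qᵢ′, with weights aᵢ/(tᵢM), average to P. By convexity D(Qᵢ′‖P) ≤ tᵢD(Qᵢ‖P). Hence C(P) ≤ ΣaᵢD(Qᵢ‖P).

For a mixture of product tables with means (uᵢ,vᵢ), Pinsker's inequality gives

$$\gamma=\sum a_i(u_i-u)(v_i-v)\le\tfrac12\sum a_iD(Q_i\|P).$$

Thus C(P) ≥ 2γ.

For the last claim we use the dual approach of Witsenhausen (1976). The function H − C is the concave envelope of H restricted to product tables, and is attained by compactness. At a positive table P it is continuous and has a supporting affine function. The components of an optimal mixture therefore all maximize one function

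$$H_2(r)+H_2(t)+\beta_1r+\beta_2t+\lambda rt$$

of their means (r,t). For each r the best t is unique and interior. What remains is φ(r) = H₂(r) + β₁r + log(1+e^{β₂+λr}), whose maximizers are interior. The equation φ″(r) = 0 reads

$$2\cosh\big((\beta_2+\lambda r)/2\big)=|\lambda|\sqrt{r(1-r)}.$$

It has no solution if λ = 0. Otherwise it has at most two, since the left side is convex and the right side is strictly concave. So φ has at most three critical points and at most two maximizers.

As P is not a product, an optimal mixture consists of exactly two positive product tables. On the line through them, d is a quadratic that vanishes at both and is positive at P. Moving both slightly outward makes them reversed and changes the information arbitrarily little. ∎

### A.2. Random Walk Preliminaries

In A.2–A.4, K and c denote positive constants that depend only on δ and may change from line to line. For an interval I of ordered records, put

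$$U(I)=\sum_I(x_i-u),\quad V(I)=\sum_I(y_i-v),\quad W(I)=\sum_I(x_i-u)(y_i-v),$$

and R(I) = U(I)V(I)/|I|. A subscript t denotes the interval (0,t]. In terms of the counts in I,

$$\kappa(I):=\frac{N_{11}N_{00}-N_{10}N_{01}}{|I|}=W(I)-R(I).$$

So I is reversed exactly when κ(I) < 0.

For independent labels from a table with means u and v, Hoeffding's inequality gives

$$\Pr(|R(I)|\ge x)\le4e^{-2x},\qquad \Pr\Big(\max_{t<2^k}|R_t|\ge x\Big)\le4ke^{-x}.\tag{2}$$

The second bound uses the maximal inequality on each dyadic range of t.

We also use the gambler's ruin estimate (Lawler and Limic (2010), Section 5.1). For a walk from 0 with i.i.d. increments in [−2,2], nonnegative mean and variance at least c, and for x ≥ 0,

$$\Pr(\text{the walk stays at or below }x\text{ up to time }T)\le K(1+x)T^{-1/2}.\tag{3}$$

The increments of W lie in [−1,1] and have variance at least c.

**Lemma 1:** Put m records with a δ-positive table P in random order. Let Q be P or, if the table has |z| ≤ 1, the product of its margins. Any event determined by the first ⌈m/2⌉ labels has at most K times its probability under independent sampling from Q.

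Proof of Lemma 1: The likelihood ratio is the Q-probability that the remaining draws supply the missing counts, divided by the Q-probability that m draws have table P. By Stirling's formula the numerator is at most Km^{−3/2}, and the denominator is at least cm^{−3/2}e^{−mD(P‖Q)}. In the product case mD(P‖Q) ≤ z² ≤ 1. ∎

### A.3. One Covariate: Proof of Theorem 1

Call t *reachable* if (0,t] can be cut into reversed intervals. The point 0 is reachable.

Proof objective: we show that, for an infinite independent sample from P,

$$\Pr(W_t\ge x\text{ for some reachable }t)\le Ke^{-c\gamma x},\tag{4}$$

and then return to the fixed table.

**Step 1: A subadditive bound.** Put Λ(I) = (U(I)+V(I))²/(4|I|), with Λ(∅) = 0. Then Λ ≥ R, so reversed intervals satisfy W < Λ. By Cauchy–Schwarz, Λ is subadditive over disjoint unions. It is at most 1 on a single record, and Pr(Λ(I) ≥ x) ≤ 2e^{−2x}.

Let Λ*(I) be the maximum of Λ over subintervals of I. Suppose that a random time ℓ satisfies Pr(T < ℓ < ∞) ≤ aT^{−1/6} for all T ≥ 1, where a ≥ 1. A union bound with T = e^{3x/4} gives

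$$\Pr(\ell<\infty,\ \Lambda^*(0,\ell]\ge x)\le aT^{-1/6}+2T^2e^{-2x}\le3ae^{-x/8}.\tag{5}$$

**Step 2: Escape.** For x₀ ≥ 1, let ℓ be the first t with W_t + x₀ < Λ_t. We check that (5) applies with a = K(1+x₀).

If T ≤ γ⁻³, the event ℓ > T keeps the centered walk γt − W_t at or below x₀+1 up to time T^{1/3}, so (3) applies. For t > γ⁻³, Hoeffding's inequality gives Pr(W_t < Λ_t) ≤ 3e^{−γ²t/8} ≤ 3exp(−t^{1/3}/8). Summing over t > T covers the remaining case.

Hence E[Λ_ℓ; ℓ < ∞] ≤ K log(2+x₀). Fix x₀ so that this is at most x₀ − 1. By Hoeffding's lemma e^{−γW_t} is a supermartingale, so

$$1\ge E[e^{\gamma(x_0-\Lambda_\ell)};\ell<\infty]\ge(1+\gamma x_0)\Pr(\ell<\infty)-\gamma(x_0-1).$$

Therefore

$$\Pr(\ell=\infty)\ge\gamma/(1+x_0).\tag{6}$$

**Step 3: Repeated chances to escape.** The scheme resembles the one used for points of increase by Burdzy (1990). Define

$$\Phi_t=\max\{W_s+\Lambda(s,t]: s\le t\text{ reachable}\}.$$

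By subadditivity, if t′ > t ends a reversed interval that begins at a reachable s ≤ t, then

$$W_{t'}<\Phi_t+\Lambda(t,t'].\tag{7}$$

It also follows that Φ rises by at most 1 per record.

We read the sequence in moves. Between moves we maintain a level L ≥ max(Φ,W), initially 0. Put Γ = L − W and Ψ = L + Γ. The constants Γ₀ and g are chosen below, in that order.

*If Γ > Γ₀*, read until W ≥ L, and raise L by 1 + Λ*, with Λ* taken over the records just read. This preserves L ≥ max(Φ,W), and the new Γ is at most 1 + Λ*. So ΔΨ ≤ 2 + 2Λ* − Γ. By (3) and (5), conditionally on the past,

$$Ee^{\Delta\Psi/32}\le K(1+\Gamma)e^{-\Gamma/32}\le1$$

once Γ₀ is large. By Jensen's inequality, the bound 1 also holds for smaller positive exponents.

*If Γ ≤ Γ₀*, read g records and compare them with the following word. Its next letter is (1,1) when its running sum U+V is at most 0, and (0,0) otherwise. Every subinterval of this word has Λ ≤ 1, none is reversed, and each letter raises W by at least δ². Take g ≥ (Γ₀+x₀+2)/δ².

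If the word does not occur, raise L by g and end the move. Then ΔΨ ≤ 3g.

If the word occurs and ends at t₁, then (7) shows that every reachable point within it has W < L + 1. Thus

$$\Phi_{t_1}\le L+2,\qquad W_{t_1}\ge L+2+x_0.$$

Continue for the time ℓ of Step 2, measured from t₁. By (7), there can be no first reachable point strictly between t₁ and t₁+ℓ. If ℓ = ∞, the move never ends. Otherwise raise L by g + Λ_ℓ, which preserves L ≥ max(Φ,W). Since W(t₁,t₁+ℓ] ≥ −x₀−1, the new Γ is at most g + Λ_ℓ. So ΔΨ ≤ 2g + 2Λ_ℓ.

By (5) and (6), for a small ε depending only on δ,

$$E[e^{\varepsilon\gamma\Delta\Psi};\text{ the move ends}]\le1-\frac{\delta^g\gamma}{1+x_0}+K\varepsilon\gamma\le1.$$

Consequently e^{εγΨ}, set to zero after a move that never ends, is a supermartingale starting at 1. Every reachable t has W_t ≤ g + sup Ψ. The maximal inequality proves (4).

**Step 4: The fixed table.** Order the n records by Z₁. Here W_n = nγ and U_n = V_n = 0. Apply Lemma 1 and Hoeffding's maximal inequality from each end. Except with probability Ke^{−cnγ²},

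$$|W_t-t\gamma|<n\gamma/16\quad\text{and}\quad|U_t+V_t|<n\gamma/16\qquad\text{for all }t.$$

Every interval of length at least n/4 then has W ≥ nγ/8 > Λ and is not reversed. A Simpson tree must therefore have a cut t ∈ (n/4,n/2]. This point is reachable and has W_t ≥ nγ/8. By Lemma 1 and (4), such a point exists with probability at most Ke^{−cnγ²}. Finally, nγ² ≥ δ²z². ∎

### A.4. Two Covariates: Proof of Theorem 2

Proof objective: we show that a strip with a small z-score can often be binned, that attempts on nested strips rarely all fail, and that these attempts keep pace with W.

**Lemma 2:** For each δ and all sufficiently large A, the following holds. Suppose that m records have a δ-positive table and κ ≤ 1.1h, where m ≥ Ah² and h ≥ max(A,(log m)²). In random order, with probability at least 1/2, they can be cut into at most 5h reversed intervals.

Proof of Lemma 2: We may assume κ ≥ 0. Center U, V and W at the means of these m records. Their z-score is at most 1 for large A, so Lemma 1 applies with the product table Q. We first work with independent labels from Q.

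For g ≥ 3, consider the word with g−2 letters (1,1), followed by (1,0) and (0,1). It is reversed, yet it has W ≥ δ²(g−2) − 2. Let τ be the first t > g at which this word has just occurred and κ_{t−g} ∈ [−1,0). Then (0,τ] consists of two reversed intervals. We claim that

$$\Pr(\tau>T)\le e^{Kg}T^{-1/2},\tag{8}$$

with K independent of g.

For t ≥ 2,

$$\kappa_t-\kappa_{t-1}=\tfrac{t-1}{t}(x_t-\bar x_{t-1})(y_t-\bar y_{t-1}).$$

This increment has absolute value at most 1, conditional mean R_{t−1}/t, and conditional second moment at least c.

Let ν count the times t < τ with |κ_t| ≤ 1. Suppose that N₁₀+N₀₁ ≥ δ²t at such a time. The determinant of the counts is at most t, so appending r = ⌈δ⁻²⌉ pairs (1,0),(0,1) makes it negative. Stop appending as soon as κ < 0, and then append the word. This shows that τ ≤ t+2r+g with conditional probability at least e^{−Kg}. The times with N₁₀+N₀₁ < δ²t have bounded expected number, by Hoeffding's inequality. Thus Eν ≤ e^{Kg}.

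Let θ be the minimum of τ, T and the first time that |κ_t| ≥ √T. Since ER_t² ≤ 1,

$$M_T:=\sum_{t=2}^T\frac{E[|R_{t-1}|;\tau\ge t]}{t}\le\sum_{t=2}^T\frac{\Pr(\tau\ge t)^{1/2}}{t}.\tag{9}$$

The sign of κ cannot change in one step when |κ| > 1. Summing the increments of |κ| and of κ² therefore gives

$$E|\kappa_\theta|\le E\nu+M_T,\qquad c(E\theta-1)-2\sqrt T M_T\le E\kappa_\theta^2\le2\sqrt T\,E|\kappa_\theta|.$$

Hence

$$\Pr(\tau>T)\le\frac{E\theta}{T}+\frac{E|\kappa_\theta|}{\sqrt T}\le\frac{K(1+E\nu+M_T)}{\sqrt T}.$$

By (9), M_T ≤ log T, which gives Pr(τ > T) ≤ e^{Kg}T^{−1/3}. Substituting this into (9) gives M_T ≤ e^{Kg} and proves (8).

Combining (8) with (2), for k = ⌈K(g+x)⌉, yields Pr(|R_{τ−g}| ≥ x) ≤ K(g+x)e^{−x}. So E|R_{τ−g}| ≤ K log g. Moreover,

$$W_\tau\ge\delta^2(g-2)-3-|R_{\tau-g}|.$$

Fix g so that the right side has mean at least 2. Its variance is then bounded in terms of δ.

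Repeat the procedure ⌈2h⌉ times, starting afresh each time. By (8), E min(τ,m) ≤ K√m, so the total length t exceeds m/2 with probability at most K/√A. By Chebyshev's inequality, W_t < 2h with probability at most K/h. By (2), max_{i≤m}|Rᵢ| ≥ h/2 with probability at most 4me^{−h}.

For large A, Lemma 1 shows that in the random order, with probability at least 1/2, we have t ≤ m/2, W_t ≥ 2h and |R_t| < h/2. Since U_m = V_m = 0, the remaining interval has W ≤ −0.9h and |R| ≤ |R_t|. It is therefore reversed. We have used 2⌈2h⌉+1 ≤ 5h intervals. ∎

The next lemma combines a maximal correlation bound of the kind in Dembo et al. (2001) with the expander walk argument of Ajtai et al. (1987).

**Lemma 3:** Let S₁ ⊂ … ⊂ S_k be sets of records with fixed labels and i.i.d. continuous covariate values. Suppose that S_{i+1} has at least 36 times as many records of each label as Sᵢ. Let Fᵢ be an event of probability at most 1/2, determined by the label sequence of Sᵢ in covariate order. Then Pr(F₁∩…∩F_k) ≤ 0.9^k.

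Proof of Lemma 3: Let 𝒢ᵢ record the unordered set of covariate values for each label in Sᵢ, and put fᵢ = Pr(F₁∩…∩Fᵢ | 𝒢ᵢ). Given 𝒢ᵢ, the assignment of values within Sᵢ is independent of 𝒢_{i+1}. Hence

$$f_{i+1}=1_{F_{i+1}}E[f_i\mid\mathcal G_{i+1}].$$

Evaluate fᵢ on 36 disjoint subsets of S_{i+1} that have the same counts as Sᵢ. By symmetry, the average has the same conditional expectation as fᵢ. By independence, its variance is at most ‖fᵢ‖₂²/36. Therefore

$$\|f_{i+1}\|_2\le2^{-1/2}Ef_i+\|f_i\|_2/6\le0.9\|f_i\|_2,$$

and ‖f₁‖₂ ≤ 2^{−1/2}. ∎

**Step 1: Reduction.** Order the records by Z₁ and split them into halves. By Lemma 1, it suffices to construct a tree with reversed leaves for N independent labels from P, where N is the size of a half. We have γ ≤ N^{α−1/2}. Extend the sample, with its Z₂ values, to an infinite sequence.

Take A ≥ 72/δ large enough for Lemma 2 with δ/2. For a constant B ≥ 2 to be chosen and α ≤ 1/20, put

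$$b=2\log N,\qquad h_j=N^{1/10}B^j\quad(0\le j\le J),$$

where J is the largest index with h_J ≤ N^{1/2−2α}. Then γh_J → 0, and J ≥ log N/(5 log B) for large N.

Call an interval *regular* if its length is at most N, it has |R| < b, and its table is δ/2-positive whenever its length is at least h₀. With probability tending to one, all subintervals of (0,N] are regular.

**Step 2: Rounds.** We divide the sequence into i.i.d. rounds. For a round starting at s, let m_j be the least m with W(s,s+m] ≥ h_j. At each time s+m_j, attempt to cut the strip (s,s+m_j], by Z₂, into at most 5h_j reversed bins. The round ends at the first of these events:

- *Success:* an attempt succeeds.
- *Reset:* W(s,t] ≤ −b at some t > s+m₀. If regular, the strip (s,t] is itself reversed.
- *Failure:* attempt J fails.

Call a round *bad* if it fails and all its attempted strips are regular.

**Step 3: Bad rounds are rare.** Let ℰ_j be the event that the walk reaches h_j before the reset time. It depends only on the labels. Call stage j ≥ 1 *useful* if

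$$m_{j-1}\le h_j^2\quad\text{and}\quad m_j-m_{j-1}\ge Ah_j^2,$$

and let k_j count the useful stages up to j. At a useful stage m_j ≥ A max(h_j²,m_{j−1}), and a regular strip has κ ≤ h_j+1+b ≤ 1.1h_j. Lemmas 2 and 3 give

$$\Pr(\text{bad}\mid\text{labels})\le1_{\mathcal E_J}\,0.9^{k_J}.\tag{10}$$

Condition on the labels up to stage j−1, on ℰ_{j−1}. Uniformly in j, as N → ∞,

$$\Pr(\mathcal E_j)=\frac{1+o(1)}B,\qquad\Pr(\mathcal E_j,\ m_j-m_{j-1}\ge Ah_j^2)\ge\frac cB,\qquad E[m_j-m_{j-1};\mathcal E_j]\le Kh_j^2,$$

where c and K do not depend on B or α. The first two statements follow from the invariance principle, since γh_j → 0 and b/h_j → 0. Indeed, Brownian motion from 1/B reaches 1 before 0 with probability 1/B. It reaches 1/2 before 0 with probability 2/B, and then has a fixed chance of staying in (1/4,3/4) for time A and exiting at 1. The third statement is the usual bound on the mean exit time from an interval.

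Introduce the weights

$$\omega_j=1+\frac{m_j}{B^2h_j^2},\qquad\text{so that}\qquad \omega_j=1+\frac{\omega_{j-1}-1}{B^2}+\frac{m_j-m_{j-1}}{B^2h_j^2}.$$

The condition m_{j−1} ≤ h_j² is exactly ω_{j−1} ≤ 2. Under the same conditioning,

$$B\,E\big[1_{\mathcal E_j}0.9^{k_j-k_{j-1}}\omega_j\big]\le1+o(1)-c\,1_{\{\omega_{j-1}\le2\}}+\frac KB+\frac{2\omega_{j-1}}{B^2}.$$

Fix B large. Whether or not ω_{j−1} ≤ 2, the right side is at most (1−c₁)ω_{j−1} for a constant c₁ > 0. Choose η > 0, independently of α, so that (1−c₁)^J ≤ N^{−2η}. Iterating and using (10),

$$\Pr(\text{bad},\ m_0\le h_0^2N^\eta)\le2B^{-J}N^{-\eta}.$$

By (3), Pr(m₀ > h₀²N^η) ≤ KN^{−η/2}. Given this event, ℰ_J has probability B^{−J}N^{o(1)}. Thus, for large N,

$$\Pr(\text{bad})\le(h_0/h_J)N^{-\eta/3}.\tag{11}$$

**Step 4: Completing the tree.** By the invariance principle, Ah₀² ≤ m₀ ≤ 2Ah₀² with probability at least c. By Lemma 2, a round therefore succeeds with probability at least c. A success raises W by at least h₀, and no round lowers it by more than b+1 = o(h₀).

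Since max_{t≤N}W_t = O_P(√N+Nγ), the law of large numbers shows that O_P((√N+Nγ)/h₀) rounds end by time N. By (11), any O(N^{1/2+α}/h₀) initial rounds contain a bad round with probability O(N^{3α−η/3}). Fix α < η/9. With probability tending to one, no round fails by time N.

Now read the walk backward from N. Because h_J = o(√N) and γh_J → 0, with probability tending to one some t < N has W_t ≥ W_N + 2h_J. Let s be the last round boundary at or before t. Then W(s,t] ≤ h_J+1, so W(s,N] ≤ 1−h_J < −b. The interval (s,N] is therefore reversed.

Cut by Z₁ at the round boundaries up to s, and bin the successful strips by Z₂. Every leaf is reversed. The gains in W over the successful rounds sum to at most W_s plus (b+1) times the number of rounds. Each success uses at most five times its gain in leaves, and each reset uses one leaf. The total is O_P(√N+Nγ) = O_P((1+z)√n). ∎

### A.5. Many Covariates: Proofs of Theorems 3 and 4

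Proof objective: we show that a Simpson tree needs information nC(P), and that each split can supply almost log p. We use the method of types (Cover and Thomas (2006), Chapter 11). For a nonnegative table M with total |M|, put ℋ(M) = |M|H(M/|M|), with ℋ(0) = 0. For an integer table, the number of label sequences with counts M lies between (|M|+1)⁻³e^{ℋ(M)} and e^{ℋ(M)}.

Proof of Theorem 3: By exchangeability we may fix the covariates and permute the labels uniformly. Specify the shape of a tree, the covariate at each split, and reversed count tables M_ℓ for its leaves, summing to nP. The leaf sizes determine at most one partition of the records. By Proposition 1, this partition has the specified counts with probability at most

$$(n+1)^3\exp\Big(\sum_\ell\mathcal H(M_\ell)-nH(P)\Big)\le(n+1)^3e^{-nC(P)}.$$

There are at most 4^s shapes with at most s splits. Each has at most p^s choices of covariates and at most $\prod_{x,y}\binom{N_{xy}+s}{s}$ choices of counts. A union bound gives (1). ∎

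Proof of Theorem 4: Write C = C(P) and ξ = nC/log p, and let ε < 1. For 1 ≤ s ≤ (1−ε)ξ we have s = o(n). By (1) and the continuity of C, Pr(s* ≤ s) ≤ e^{−εnC+o(n)}. This proves the lower bound.

**Step 1: Dividing the information equally.** By Proposition 1, write P = aQ + (1−a)Q′ with Q and Q′ positive and reversed, and with information I₀ < (1+ε)C. Put G_t = (1−a)Q′ + tQ and

$$f(t)=\mathcal H(G_t)-\mathcal H(G_0)-tH(Q).$$

This function is continuous, with f(0) = 0 and f(a) = I₀. For a fixed k, choose 0 = t₀ < … < t_k = a with f(tᵢ) = iI₀/k.

Consider a block of m → ∞ records with table P + o(1). For 1 ≤ i ≤ k, let Mᵢ be m(tᵢ−t_{i−1})Q rounded to integers, and let M₀ be the remainder. All these tables are reversed. They have sizes of order m and correlations bounded away from zero, so their chi-square statistics diverge.

In a random ordering of records with counts M₀+…+Mᵢ, the first |Mᵢ| have counts Mᵢ with probability

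$$\exp\big(-m[f(t_i)-f(t_{i-1})]+o(m)\big)\ge e^{-(1+\varepsilon)mC/k}.$$

If (1+2ε)mC ≤ k log p, this is at least p^{−1+β}, where β = ε/(1+2ε).

**Step 2: Forming the blocks.** Put k₀ = ⌈1/ε⌉. If ξ ≤ k₀², use a single block and k = ⌈(1+2ε)ξ⌉, which is bounded.

Otherwise take k = k₀ and m* = ⌊k log p/((1+2ε)C)⌋. Form ⌈n/m*⌉ blocks of nearly equal sizes, by repeatedly halving the number of blocks assigned to a node. By Chebyshev's inequality, a fresh covariate at a node of size m has probability at least 1/2 of giving children whose proportions are within 8/√m of the parent's. Accept only such splits. Node sizes decrease geometrically, so every block has table P + o(1), uniformly. The total number of splits, including those within blocks, is at most (k+1)⌈n/m*⌉ ≤ (1+O(ε))ξ.

**Step 3: Finding the splits.** The depth is O(log n). Reserve for each depth a separate group of p′ covariates, with p′ of order p/log n. Given the earlier splits, these covariates order the records of a node independently and uniformly. The probability that some node finds no acceptable covariate is at most

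$$n\exp(-p'p^{-1+\beta}),$$

which tends to zero because p^β exceeds every power of log n. The search only sorts and counts, so it takes polynomial time. Rescaling ε completes the proof. ∎
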